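\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rhat}{\widehat{\cR}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\as}{\alpha^\star}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
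\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{Least Squares and Early-Stopping Are Minimax Optimal\\ over Every Convex Body under Worst-Case Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Gaussian linear regression over an arbitrary convex body. On a given design, the least squares estimator (LSE) can miss the minimax rate by a polynomial factor, and so can the local Gaussian width bounds for the LSE and for early-stopped mirror descent (ESMD). We show that this gap disappears when both risks are taken in the worst case over column-normalized designs. For every convex body, the risk of the LSE is at most $3+o(1)$ times the minimax risk once the latter is large compared to $\log(d)/n$, and no constant below $2$ is possible. ESMD is optimal up to a constant factor, with a design-independent potential and a computable stopping rule. For covariates bounded in an arbitrary norm, the largest possible ratio between the risk of the LSE and the minimax risk equals the type~2 constant of that norm, up to universal factors. We also obtain out-of-sample optimality and an explicit minimax rate for all permutation- and sign-invariant bodies. The proofs compress the design with a Gaussian matrix and use the LSE itself to generate the prior.
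\end{abstract}

\section{Introduction}

The local Gaussian width is the standard tool for bounding the risk of regularized estimators. It controls constrained least squares \cite{Chatterjee,Bellec18}, and Wegel, Kur and Rebeschini \cite{WKR} showed that it also controls early-stopped mirror descent when the potential approximates the squared Minkowski functional of the constraint set. These bounds hold for all convex bodies and all designs. The minimax risk, however, is determined by the local entropy \cite{Neykov}, and can be much smaller.

In high-dimensional regression, a rate is commonly called optimal if it holds for all normalized designs and is unimprovable on one of them. In this sense, the width bounds are optimal for $\ell_1$-balls \cite{RT,Bellec19}. They are also optimal for $\ell_p$-balls with $1<p<2$, up to factors depending on $p$ \cite{WKR}. Each of these results constructs a hard design tailored to the body. It is therefore natural to ask which convex bodies admit such a design. We show that all of them do, and we determine the normalizations of the covariates under which this remains true.

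We observe a design $\X\in\RR^{n\times d}$ and responses
\[
y=\X\as+\xi,\qquad \xi\sim\mathcal N(0,\I_n),\qquad \as\in K,
\]
where $K\subset\RR^d$ is a convex body, meaning a compact convex set with the origin in its interior. The empirical and in-sample risks are
\[
\Rhat(\alpha)=\tfrac1n\norm{\X\alpha-y}_2^2,\qquad \cR(\alpha)=\tfrac1n\norm{\X(\alpha-\as)}_2^2 .
\]
We consider two classes of designs. A design is \emph{column-normalized} if all its columns have Euclidean norm at most $\sqrt n$. For this class we assume $d\ge8$, so that $\log d\geq 2$. Given the unit ball $\cX$ of a norm $\norm{\cdot}_{\cX}$ on $\RR^d$, a design is \emph{$\cX$-bounded} if all its rows lie in $\cX$.

\paragraph{Notation.}
The Minkowski functional and the support function of $K$ are $\varphi_K(\alpha)=\inf\{t>0:\alpha\in tK\}$ and $h_K(z)=\max_{\alpha\in K}\inner{z}{\alpha}$. We write $w(K)=\EE h_K(\xi)$ for the Gaussian width, $\cX^\circ$ for the polar of $\cX$, $B_p^d$ for the unit $\ell_p$-ball, and $D_\psi$ for the Bregman divergence of $\psi$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

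\subsection{Worst-Case Risks and Degrees of Freedom}

The LSE $\ha_{\rm LSE}$ minimizes $\Rhat$ over $K$. Fix a class of designs, and let suprema over $\X$ run through this class. We compare
\[
\fM(K)=\sup_{\X}\,\inf_{\ha}\,\sup_{\as\in K}\EE\,\cR(\ha)
\qquad\text{and}\qquad
\fL(K)=\sup_{\X}\,\sup_{\as\in K}\EE\,\cR(\ha_{\rm LSE}).
\]
The infimum is over all estimators, and these may depend on $\X$ in any way.

\begin{definition}
Let $L\subset\RR^N$ be compact and convex with $0\in L$, let $\Pi_L$ be the Euclidean projection onto $L$, and let $\xi\sim\mathcal N(0,\I_N)$. The \emph{degrees of freedom} and the \emph{stationary radius} of $L$ are
\[
\df(L)=\EE\inner{\xi}{\Pi_L(\xi)},\qquad
r_0(L)=\inf\{r>0: w(L\cap rB_2^N)\le r^2/2\}.
\]
We set $\fD(K)=\frac1n\sup_{\X}\sup_{\as\in K}\df(\X(K-\as))$.
\end{definition}

The risk bounds of \cite{Bellec18,WKR} are stated in terms of $r_0^2/n$. The degrees of freedom dominate both this bound and the risk of the LSE. Indeed, we check in Appendix~\ref{app:prelim} that
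\begin{equation}\label{eq:chain}
\fM(K)\le\fL(K)\le\fD(K)\qquad\text{and}\qquad r_0^2(L)\le 8\df(L).
\end{equation}
Our task is to bound $\fD(K)$ by $\fM(K)$.

\subsection{Overview of Contributions}

\begin{itemize}
\item For column-normalized designs and every convex body, we prove $\fD\le3\fM+C\sqrt{\fM\log(d)/n}$ (Theorem~\ref{thm:column}). Hence the LSE, ESMD and their local Gaussian width bounds are minimax optimal whenever $\fM\ge\log(d)/n$. No regularity of the body is needed.
\item For $\cX$-bounded designs, we show that $\sup_K\fL(K)/\fM(K)$ is equivalent to the type~2 constant of $\norm{\cdot}_\cX$ on $n$ vectors (Theorem~\ref{thm:type}). Thus least squares is optimal for all convex constraints if and only if the covariate space has type~2. The upper bound extends to out-of-sample prediction (Corollary~\ref{cor:out}).
\item We compute the minimax rate of all permutation- and sign-invariant bodies in the regime above (Theorem~\ref{thm:symmetric}). For $\ell_p$-balls, this gives one formula for all $p\in[1,\infty]$, with constants independent of $p$ (Corollary~\ref{cor:lp}).
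\end{itemize}

\section{Related Work}

\paragraph{Optimality of least squares.}
On a single design, the minimax rate is characterized in \cite{Neykov}. Examples in which the LSE does not attain it appear in \cite{BM,Chatterjee,PN,AJPU}. Known sufficient conditions for optimality require the local width to match the local entropy, that is, a reverse Sudakov inequality \cite{LM,PN,WKR}. The \emph{variance} of the LSE is always bounded by the minimax rate \cite{KPR}; see also \cite{PZ} for relations between widths, projections and statistical rates. We bound the entire risk, including the bias, by the minimax risk on a different design from the same class.

\paragraph{Hard designs.}
The closest results are the lower bound of Rigollet and Tsybakov \cite{RT} for $\ell_1$-balls, which is matched by the LSE \cite{Bellec19}, and the lower bound of \cite[Theorem~3]{WKR} for $\ell_p$-balls. We are not aware of an earlier result that covers all convex bodies.

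\paragraph{Type and universality.}
Mendelson and Schechtman \cite{MS} relate the shattering dimension of the dual unit ball to the type of the space, and estimate it for other pairs of bodies. Srebro, Sridharan and Tewari \cite{SST} use martingale type to show that mirror descent has nearly optimal regret in online convex optimization. Theorem~\ref{thm:type} is a universality result of a similar kind for the squared loss, where rates are governed by localized complexities. In \cite{NeykovType}, type~2 is assumed of the \emph{constraint} in order to obtain efficient estimators. Here it concerns the \emph{covariates}, and the constraint is arbitrary.

\section{Main Results}

We use the continuous-time conditions on the potential from \cite{WKR}, with the radius absorbed into $K$.

\begin{assumption}\label{ass}
The potential $\psi:\RR^d\to[0,\infty)$ is twice continuously differentiable with positive definite Hessian, $\nabla\psi(0)=0$, and $\sqrt\psi$ is convex. Moreover, $\varphi_K\le c_l\sqrt\psi$ on $\RR^d$ and $\sqrt\psi\le c_u$ on $K$. We write $c_a=c_lc_u\ge1$.
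\end{assumption}

\begin{definition}
Let $\alpha_0=0$ and $\frac{d}{dt}\alpha_t=-(\nabla^2\psi(\alpha_t))^{-1}\nabla\Rhat(\alpha_t)$. For a tolerance $\eps>0$, ESMD returns $\ha_{\rm MD}=\alpha_{\hat t}$, where
\[
\hat t=\inf\{t\ge0:\psi(\alpha_t)\ge4c_u^2\}\wedge (c_u^2/\eps).
\]
We set $\fE(K)=\sup_{\X}\sup_{\as\in K}\EE\,\cR(\ha_{\rm MD})$.
\end{definition}

This rule only monitors the value of the potential. The oracle rule of \cite{WKR} minimizes $\cR(\alpha_t)$ over $[0,c_u^2/\eps]$, so our upper bounds on $\fE$ apply to it as well.

\begin{lemma}\label{lem:md}
For every convex body there is a potential satisfying Assumption~\ref{ass} with $c_l=1$, $c_u=1.02$ and
\begin{equation}\label{eq:gauge}
\varphi_K\le\sqrt\psi\le1.01\,\varphi_K+0.01.
\end{equation}
For every potential satisfying Assumption~\ref{ass}, we have $\alpha_t\in2c_aK$ for all $t\le\hat t$. Moreover, for every class of designs,
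\[
\fE(K)\le8c_a\fD(K)+2\eps .
\]
\end{lemma}

The proof, in Appendix~\ref{app:md}, combines the Bregman estimate of \cite{WKR} with the basic inequality of mirror descent \cite{KRV,PZTT}.

\subsection{Column-Normalized Designs}

\begin{theorem}\label{thm:column}
Consider column-normalized designs. For all $n\ge1$, $d\ge8$ and every convex body $K\subset\RR^d$,
\begin{equation}\label{eq:main}
\fM(K)\le\fL(K)\le\fD(K)\le3\,\fM(K)+C\sqrt{\frac{\fM(K)\log d}{n}} .
\end{equation}
In particular, if $\fM(K)\ge\log(d)/n$, then $\fL(K)\asymp\fM(K)$ and $\fE(K)\lesssim c_a\fM(K)+\eps$.
\end{theorem}

We prove Theorem~\ref{thm:column} in Appendix~\ref{app:column} and outline the argument in Section~\ref{sec:outline}. Along any sequence of problems with $n\fM(K)/\log d\to\infty$, it gives $\limsup\fL(K)/\fM(K)\le3$. The next result, proved in Appendix~\ref{app:sharp}, shows that the leading constant is at least $2$ and that the second term is needed.

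\begin{proposition}\label{prop:sharp}
Consider column-normalized designs.
\begin{enumerate}
\item[(a)] If $n\ge d$ and $K=\sqrt{d/n}\,B_2^d$, then $n\fM(K)\le d/2$ and $n\fL(K)\ge d-\sqrt{d/2}$.
\item[(b)] If $n\ge\log d$, there is a convex body with $n\fM(K)\le2$ and $n\fL(K)\gtrsim\sqrt{\log d}$.
\end{enumerate}
\end{proposition}

\subsection{Norm-Bounded Covariates and Type 2}

With independent standard Gaussian variables $g_i$, define
\[
T_n(\cX)=\max_{x_1,\dots,x_n\in\cX}\frac1{\sqrt n}\,\EE\Big\lVert\sum_{i=1}^ng_ix_i\Big\rVert_\cX\in\big[\sqrt{2/\pi},\sqrt n\,\big].
\]
This is the equal-norm Gaussian type~2 constant on $n$ vectors. Replacing $x_i$ by $N_i$ copies of $x_i/\sqrt{N_i}$ does not change the law of the sum. Hence $\sup_nT_n(\cX)$ is equivalent to the usual type~2 constant.

\begin{theorem}\label{thm:type}
Consider $\cX$-bounded designs, for any norm on $\RR^d$ and any $n\geq 1$.
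\begin{enumerate}
\item[(a)] Every convex body $K$ satisfies
\[
\fL(K)\lesssim T_n(\cX)\,\fM(K)\qquad\text{and}\qquad\fE(K)\lesssim c_a^2\,T_n(\cX)\,\fM(K)+\eps .
\]
\item[(b)] There is a centrally symmetric convex body with $\fL(K)\gtrsim T_n(\cX)\fM(K)$. For the same body, $\fE(K)\gtrsim T_n(\cX)\fM(K)$ for every $\eps>0$ and every potential as in the first part of Lemma~\ref{lem:md}.
\end{enumerate}
Consequently,
\[
\sup_K\frac{\fL(K)}{\fM(K)}\asymp T_n(\cX).
\]
\end{theorem}

The proof is in Appendix~\ref{app:type}. For covariates in the Euclidean ball we have $T_n\le1$, so the LSE is minimax optimal over every convex body, for all $n$ and $d$. For covariates in $B_r^d$ with $r\ge2$, the ratio is $O(\sqrt r)$. For $1\le r<2$, its largest value is of order $(n\wedge d)^{1/r-1/2}$. In general, the LSE is optimal uniformly over all sample sizes, finite-dimensional subspaces and convex constraints if and only if the Banach space of covariates has type~2.

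\subsection{A Few Consequences}

\paragraph{Sharpness of the width bound and comparison with the LSE.}
In \cite{WKR}, the comparison of ESMD with the LSE assumes that the stationary radius is comparable to Chatterjee's critical radius, and minimax optimality assumes a reverse Sudakov inequality. Neither assumption is needed under worst-case design. The following is immediate from \eqref{eq:chain}, Lemma~\ref{lem:md} and Theorem~\ref{thm:column}.

\begin{corollary}
For column-normalized designs and every convex body with $\fM(K)\ge\log(d)/n$,
\[
\sup_{\X}\sup_{\as\in K}\frac{r_0^2(\X(K-\as))}{n}\lesssim\fM(K).
\]
If also $c_a\lesssim1$ and $\eps\le1/n$, then $\fE(K)\asymp\fL(K)\asymp\fM(K)$.
\end{corollary}

\paragraph{Out-of-sample prediction.}
Let the rows of $\X$ be drawn independently from a distribution $P$ on $\cX$, and let $\cR_P(\alpha)=\int\inner{x}{\alpha-\as}^2\,dP(x)$. Define $\fM^{\rm out}$, $\fL^{\rm out}$ and $\fE^{\rm out}$ as before, with $\cR_P$ in place of $\cR$ and the supremum over $P$ in place of the supremum over $\X$. The out-of-sample comparison of ESMD and the LSE is raised in \cite[Section~5]{WKR}. The next result, proved in Appendix~\ref{app:out}, provides it in the distribution-free sense for bounded predictions.

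\begin{corollary}\label{cor:out}
Let $K\subset\cX^\circ$ be a convex body and let $c_a\lesssim1$. Then
\[
\fL^{\rm out}(K)\lesssim T_n(\cX)\,\fM^{\rm out}(K)\qquad\text{and}\qquad\fE^{\rm out}(K)\lesssim T_n(\cX)\,\fM^{\rm out}(K)+\eps .
\]
\end{corollary}

\subsection{Proof Outline of Theorem \ref{thm:column}}\label{sec:outline}

Fix a design and a ground truth, and let $L=\X(K-\as)$ and $k=\df(L)$. The minimax risk on $L$ can be far below $k$, because $L$ may be thin in a very large number of directions. Such directions let the LSE fit noise, but they carry little signal.

We replace $\X$ by $G\X/\sqrt m$, where $G$ is a standard Gaussian $m\times n$ matrix. This nearly preserves the column norms. The Dvoretzky--Milman theorem \cite[Chapter~11]{Vershynin} suggests that it also merges the thin directions into a ball of radius about $k/\sqrt m$ in $\RR^m$. For $m\approx k$, this radius matches the norm of the noise, so estimation should cost order $k$.

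To obtain the constant $3$, we construct a prior directly. Draw $u$ uniformly from the unit sphere of $\RR^m$ and set
\[
\theta(u)=\frac1{\sqrt m}\,G\,\Pi_L(G^\top u).
\]
The vector $G^\top u$ is standard Gaussian, so $\theta(u)$ is the compressed error of the LSE on simulated noise. A van Trees argument \cite{GL} on the sphere bounds the Bayes risk from below in terms of $\inner{u}{\theta(u)}$ and the Jacobian of $\theta$. Both can be averaged over $G$ exactly. To leading order, the resulting lower bound is
\[
\frac{k^2}{m+k^2/m+k},
\]
which equals $k/3$ at $m=k$. For $\cX$-bounded designs, the compressed rows must be shrunk by a factor of order $T_n(\cX)$. The choice $m\asymp k/T_n(\cX)$ then gives Theorem~\ref{thm:type}(a).

\section{Applications}

Theorem~\ref{thm:column} reduces minimax lower bounds to the computation of Gaussian averages. In this section, all designs are column-normalized.

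\subsection{Symmetric Norms}

Call $K$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For $k\in\{1,\dots,d\}$, let $\gamma_k\in\RR^d$ have entries $\gamma_k(j)=\sqrt{\log(ed/(j\vee k))}$. Define
\[
\kappa(K)=n\wedge d\wedge\min_{1\le k\le d}\big\{k+\sqrt n\,h_K(\gamma_k)\big\}.
\]

\begin{theorem}\label{thm:symmetric}
If $K$ is a symmetric convex body with $\kappa(K)\ge\log d$, then
\[
\fM(K)\asymp\fL(K)\asymp\frac{\kappa(K)}{n}\qquad\text{and}\qquad\fE(K)\lesssim c_a\frac{\kappa(K)}{n}+\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app:symmetric}. The rate can thus be read off from $d$ evaluations of the dual norm. This covers the balls of Orlicz, sorted-$\ell_1$ and $k$-support norms.

\subsection{\texorpdfstring{$\ell_p$}{lp}-Norms}

\begin{corollary}\label{cor:lp}
Let $p\in[1,\infty]$, $1/p+1/q=1$ and $K=\tau B_p^d$. If $n\ge\log d$ and $\tau\sqrt n\,d^{1/q}\ge\log d$, then, with constants independent of $p$,
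\[
\fM(K)\asymp\fL(K)\asymp\frac{n\wedge d}{n}\ \wedge\ \frac{\tau d^{1/q}}{\sqrt n}\sqrt{q\wedge\log\Big(e+\frac{d^{1/p}}{\tau\sqrt n}\Big)} .
\]
\end{corollary}

The calculation is in Appendix~\ref{app:lp}. For $p=1$, we recover the rate of \cite{RT,Bellec19}. For $\tau=1$ and $1+1/\log d<p<2$, the results of \cite{WKR} place the rate between $c_pd^{1/q}/\sqrt n$ and $C\sqrt q\,d^{1/q}/\sqrt n$ when $n^{p/2}\le d\le n^{q/2}$. Corollary~\ref{cor:lp} determines the missing factor and describes the transition to $p=1$.

\section{Discussion}

Under worst-case design, the degrees of freedom of least squares measure the difficulty of the estimation problem itself. For column-normalized designs and rates well above $\log(d)/n$, no estimator improves on the guarantee of the LSE by more than a factor $3+o(1)$, whatever the convex constraint. Larger gains are possible only by adapting to a favorable design.

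Several questions remain. The best leading constant in \eqref{eq:main} lies in $[2,3]$, and we have not determined it. Our lower bound for ESMD in Theorem~\ref{thm:type}(b) concerns potentials close to $\varphi_K^2$ and the stopping rule $\hat t$. It does not exclude that other design-independent potentials do better when type~2 fails. Finally, Corollary~\ref{cor:out} requires predictions bounded by the noise level, so it does not cover random design with little noise.

\begin{thebibliography}{99}\small
\bibitem{AJPU} L. Aolaritei, M. I. Jordan, R. Pathak and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? Preprint, 2025.
\bibitem{Bellec18} P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.} 46, 2018.
\bibitem{Bellec19} P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli} 25, 2019.
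\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{BM} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.
\bibitem{Chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{Gluskin} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sb.} 64, 1989.
\bibitem{KRV} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. The statistical complexity of early-stopped mirror descent. \emph{Inf. Inference} 12, 2023.
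\bibitem{KPR} G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. \emph{NeurIPS}, 2023.
\bibitem{LM} G. Lecu\'e and S. Mendelson. Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{MS} S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. \emph{Ann. Probab.} 32, 2004.
\bibitem{Neykov} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.
\bibitem{NeykovType} M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
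\bibitem{PZTT} S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
\bibitem{PN} A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. Preprint, 2024.
\bibitem{RT} P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39, 2011.
\bibitem{Sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
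\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WKR} T. Wegel, G. Kur and P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

Let $L\subset\RR^N$ be compact and convex with $0\in L$. Write $x=\Pi_L(\xi)$ and $k=\df(L)$. The map $\Pi_L$ is $1$-Lipschitz, and it is the gradient of the convex function
\[
\Phi_L(\xi)=\max_{v\in L}\big\{\inner{\xi}{v}-\tfrac12\norm v_2^2\big\}=\inner\xi x-\tfrac12\norm x_2^2 .
\]
Hence its Jacobian $Q=Q(\xi)$ exists almost everywhere, is symmetric, and satisfies $0\preceq Q\preceq\I$. Since $0\in L$, the optimality condition of the projection gives $\inner{\xi-x}{x}\ge0$. Together with Stein's identity, this yields
\begin{equation}\label{eq:basic}
\norm x_2^2\le\inner\xi x,\qquad\EE\Phi_L(\xi)\le k,\qquad\EE\tr Q^2\le\EE\tr Q=k\le\dim\operatorname{span}L .
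\end{equation}

For $L=\X(K-\as)$ we have $x=\X(\ha_{\rm LSE}-\as)$, so $\fL\le\fD$. If $0<r<r_0(L)$, we restrict the maximum in $\Phi_L$ to $\frac12(L\cap rB_2^N)$ and obtain
\[
k\ge\tfrac12w(L\cap rB_2^N)-r^2/8\ge r^2/8.
\]
This proves \eqref{eq:chain}.

\begin{lemma}\label{lem:moments}
We have $\EE\norm{Q\xi}_2^2\le k$, $\ \EE\inner\xi x^2\le k^2+4k$ and $\EE(\tr Q)^2\le k^2+12k$.
\end{lemma}

\begin{proof}
Since $\Pi_L(\xi+t(\xi-x))=x$ for $t\ge-1$, we have $Q(\xi-x)=0$. Thus $\norm{Q\xi}_2=\norm{Qx}_2\le\norm x_2$, which gives the first claim.

The gradient of $\xi\mapsto\inner\xi x$ is $x+Q\xi$, which has norm at most $2\norm x_2$. The Gaussian Poincar\'e inequality gives $\Var\inner\xi x\le4k$, and hence the second claim.

For a Lipschitz map $f:\RR^N\to\RR^N$, the second-order Stein formula \cite{BZ} states that
\[
\EE\big(\inner\xi{f(\xi)}-\operatorname{div}f(\xi)\big)^2=\EE\norm{f(\xi)}_2^2+\EE\tr\big(\nabla f(\xi)^2\big).
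\]
With $f=\Pi_L$, the right side is at most $2k$. Therefore $\Var(\tr Q)\le(2+\sqrt2)^2k\le12k$.
\end{proof}

We also use the two-point bound: for every design,
\begin{equation}\label{eq:twopoint}
n\inf_{\ha}\sup_{\as\in K}\EE\,\cR(\ha)\ge\tfrac18\big(\diam(\X K)^2\wedge1\big).
\end{equation}
To see this, take two points of $\X K$ at distance $\Delta=\diam(\X K)\wedge1$. The corresponding laws are at total variation distance at most $1/2$, and the two squared errors of any estimate sum to at least $\Delta^2/2$.

\subsection{Proof of Lemma \ref{lem:md}}\label{app:md}

\paragraph{Existence.}
Let $\delta=1/200$. Let $g$ be the convolution of $\varphi_K\vee\delta$ with a smooth even probability density supported in $\frac\delta2(K\cap-K)$. Then $g$ is smooth and convex, and it is constant near the origin. Jensen's inequality and subadditivity give $\varphi_K\le g\le\varphi_K+2\delta$.

Put $\psi=g^2+\mu\norm\cdot_2^2$, with $\mu>0$ so small that $\sqrt\mu\norm\cdot_2\le\delta\varphi_K$. Then $\nabla\psi(0)=0$, $\nabla^2\psi\succeq2\mu\I$, and \eqref{eq:gauge} holds. The function $\sqrt\psi$ is convex because it is the Euclidean norm of a pair of nonnegative convex functions.

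\paragraph{Risk bound.}
Write $f=\sqrt\psi$. For $t\le\hat t$ we have $f(\alpha_t)\le2c_u$, so $\alpha_t\in2c_aK$. In particular, the flow exists up to time $\hat t$, and $\hat t>0$ because $f(0)\le c_u$.

As in \cite{WKR}, we have $D_\psi(\as,0)\le f(\as)^2$. Convexity of $f$ gives $\inner{\nabla\psi(\alpha)}{\as-\alpha}\le2f(\alpha)(f(\as)-f(\alpha))$, and hence $D_\psi(\as,\alpha)\ge(f(\as)-f(\alpha))^2$. Along the flow, $\Rhat(\alpha_t)$ is nonincreasing and
\[
\tfrac d{dt}D_\psi(\as,\alpha_t)=\inner{\nabla\Rhat(\alpha_t)}{\as-\alpha_t}\le\Rhat(\as)-\Rhat(\alpha_t).
\]
Integrating, we obtain
\[
\hat t\,\big(\Rhat(\ha_{\rm MD})-\Rhat(\as)\big)\le f(\as)^2-\big(f(\as)-f(\ha_{\rm MD})\big)^2 .
\]
The right side is at most $c_u^2$, and it is nonpositive if $f(\ha_{\rm MD})=2c_u$. In either case of the stopping rule, $\Rhat(\ha_{\rm MD})\le\Rhat(\as)+\eps$.

For $v=\X(\ha_{\rm MD}-\as)$, this reads $\norm v_2^2\le2\inner\xi v+n\eps$. Put $b=2c_a\ge2$ and $L=\X(K-\as/b)$. Then $v/b\in L$, and
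\[
\norm v_2^2\le4\inner\xi v-\norm v_2^2+2n\eps\le4b\,\Phi_L(\xi)+2n\eps .
\]
Since $\as/b\in K$, taking expectations and using \eqref{eq:basic} completes the proof. \qed

\subsection{A Lower Bound for Compressed Designs}

The following lemma is the main step in both lower bounds.

\begin{lemma}\label{lem:sketch}
Let $L\subset\RR^N$ be compact and convex with $0\in L$. Let $k=\df(L)$, let $m\ge2$ be an integer, and put $\beta=k^2+(m+13)k$. Let $G$ be a standard Gaussian $m\times N$ matrix. Let $S=S(G)$ be a diagonal matrix with entries in $\{0,1\}$ such that $\EE\tr(\I_m-S)\le\delta m$.

For a fixed realization of $G$, suppose that we observe weights $a_1,\dots,a_m$ and
\[
Y_j=a_j\theta_j+z_j\quad(j\le m),\qquad\theta\in m^{-1/2}SGL,\qquad z\sim\mathcal N(0,\I_m).
\]
The weights are independent of $z$, their law does not depend on $\theta$, and $\EE a_j^2\le a^2$. Let $\mu(G)$ be the minimax risk for estimating $\theta$ in squared Euclidean norm. Then
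\begin{equation}\label{eq:sketch}
\sup_G\mu(G)\ge\frac{(m-1)\,(k-\sqrt{\delta\beta})_+^2}{m(m-1)+a^2\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be uniform on the unit sphere of $\RR^m$ and independent of everything else. Put $P_u=\I_m-uu^\top$ and
\[
\xi=G^\top u,\qquad x=\Pi_L(\xi),\qquad\theta(u)=m^{-1/2}SGx .
\]
For each $u$, the vector $\xi$ is standard Gaussian. By Fubini's theorem, for almost every $G$ the projection is differentiable at $G^\top u$ for almost every $u$. At such points, the Lipschitz map $u\mapsto\theta(u)$ has tangential Jacobian
\[
J=m^{-1/2}SG\,Q(\xi)\,G^\top P_u .
\]

\emph{Step 1: a van Trees inequality.}
Fix such a $G$ and use the prior $\theta=\theta(u)$. For a Lipschitz function $F$ on the sphere with tangential gradient $\nabla_{\!u}F$, integration by parts gives
\[
\EE\nabla_{\!u}F(u)=(m-1)\,\EE[uF(u)].
\]
Let $A=\operatorname{diag}(a_1,\dots,a_m)$. We apply this identity to the likelihood $F(u)=\exp(-\frac12\norm{Y-A\theta(u)}_2^2)$, for fixed $Y$ and $A$. It shows that
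\[
V=J^\top Az-(m-1)u\qquad\text{satisfies}\qquad\EE[V\mid Y,A]=0 .
\]
Since $z$ is centered and independent of $(u,A)$, every estimator $\widehat\theta$ with finite risk satisfies
\[
\EE\inner{\widehat\theta-\theta(u)}{V}=(m-1)\,\EE_u\inner u{\theta(u)},\qquad\EE\norm V_2^2\le(m-1)^2+a^2\,\EE_u\norm J_F^2 .
\]
We apply the Cauchy--Schwarz inequality and use that the Bayes risk is at most $\mu(G)\le\bar\mu:=\sup_G\mu(G)$. Averaging over $G$ with Jensen's inequality then gives
\begin{equation}\label{eq:vantrees}
(m-1)\,\EE\inner u{\theta(u)}\le\sqrt{\bar\mu}\,\sqrt{(m-1)^2+a^2\,\EE\norm J_F^2}.
\end{equation}
From here on, expectations are over both $u$ and $G$.

\emph{Step 2: the correlation.}
Write $G=u\xi^\top+H$ with $H=P_uG$. Given $u$, the matrix $H$ is independent of $\xi$, and it is a standard Gaussian map from $\RR^N$ to the $(m-1)$-dimensional space $u^\perp$. By Lemma~\ref{lem:moments} and \eqref{eq:basic},
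\[
\EE\norm{Gx}_2^2=\EE\inner\xi x^2+(m-1)\,\EE\norm x_2^2\le\beta .
\]
Since $S$ is independent of $u$, we also have $\EE\norm{(\I_m-S)u}_2^2\le\delta$. Therefore
\begin{equation}\label{eq:corr}
\sqrt m\,\EE\inner u{\theta(u)}=\EE\inner\xi x-\EE\inner{(\I_m-S)u}{Gx}\ge k-\sqrt{\delta\beta}.
\end{equation}

\emph{Step 3: the Jacobian.}
We have $GQG^\top P_u=u(HQ\xi)^\top+HQH^\top$, and the two terms are orthogonal in the Frobenius inner product. Condition on $u$ and $\xi$, and work in an orthonormal basis of $u^\perp$. Each diagonal entry of $HQH^\top$ has second moment $(\tr Q)^2+2\tr Q^2$, and each off-diagonal entry has second moment $\tr Q^2$. Multiplication by $S$ does not increase the Frobenius norm. Thus, by Lemma~\ref{lem:moments} and \eqref{eq:basic},
\begin{equation}\label{eq:jac}
m\,\EE\norm J_F^2\le(m-1)\,\EE\big[\norm{Q\xi}_2^2+(\tr Q)^2+m\tr Q^2\big]\le(m-1)\beta .
\end{equation}
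Substituting \eqref{eq:corr} and \eqref{eq:jac} into \eqref{eq:vantrees} gives \eqref{eq:sketch}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:column}}\label{app:column}

Put $M=n\fM(K)$. We prove a slightly stronger statement, which we use again in Appendix~\ref{app:symmetric}. Let $\X\in\RR^{N\times d}$ have \emph{any} number of rows, and columns $\X_j$ of norm at most $\sqrt n$. Let $\as\in K$, $L=\X(K-\as)$ and $k=\df(L)$. We claim that
\begin{equation}\label{eq:claim}
k\le n\quad\Longrightarrow\quad k\le3M+C\sqrt{M\log d}.
\end{equation}
By \eqref{eq:basic}, we have $k\le N\wedge d$. The case $N=n$ therefore proves \eqref{eq:main}, and the bound on $\fE$ follows from Lemma~\ref{lem:md}.

For an integer $2\le m\le k$, put $a=\sqrt m/(\sqrt m+2\sqrt{\log d})$. Let $S=\I_m$ if
\[
\norm{G\X_j}_2\le(\sqrt m+2\sqrt{\log d})\sqrt n\qquad\text{for all }j\le d,
\]
and let $S=0$ otherwise. By Gaussian concentration and a union bound, $\PP(S=0)\le1/d$.

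For every $G$, the matrix $am^{-1/2}SG\X$, padded with $n-m$ zero rows, is a column-normalized design. Ignoring the zero rows, it maps $K$ onto a translate of $am^{-1/2}SGL$. Lemma~\ref{lem:sketch} with $a_j=a$ and $\delta=1/d$ gives
\begin{equation}\label{eq:colbound}
M\ge\frac{a^2(m-1)\,(k-\sqrt{\beta/d})_+^2}{m^2+a^2\beta}.
\end{equation}
We distinguish three cases, with a universal constant $C_0\ge13$ chosen in the first.

\emph{Case 1: $k\ge C_0\log d$.}
Take $m=\lfloor k\rfloor$. Then $\beta\le2k^2+13k$, and $\beta/d\le2k+13$ because $k\le d$. Moreover, $1\ge a^2\ge1-4\sqrt{\log(d)/m}$. Hence
\[
M\ge a^2\,\frac{(k-2)(k-\sqrt{2k+13})^2}{3k^2+13k}\ge\frac k3\Big(1-C_1\sqrt{\frac{\log d}k}\Big),
\]
where $C_1$ is universal and does not depend on $C_0$. Choose $C_0=4C_1^2\vee13$. Then $k\le6M$, and so
\[
k\le3M+C_1\sqrt{k\log d}\le3M+C_1\sqrt{6M\log d}.
\]

\emph{Case 2: $k<C_0\log d$ and $k^2\ge13C_0\log d$.}
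Take $m=\lfloor k^2/(C_0\log d)\rfloor$, so that $13\le m\le k$. Then $\beta\le3k^2$ and $\sqrt{\beta/d}\le\sqrt{3/8}\,k$. Since $m\lesssim\log d$, we have $a^2\gtrsim m/\log d$, and hence $a^2k^2\gtrsim m^2$. Now \eqref{eq:colbound} gives $M\gtrsim m\gtrsim k^2/\log d$, as required.

\emph{Case 3: $k^2<13C_0\log d$.}
If $M\ge1/8$, the claim is immediate. Otherwise, let $\Delta=\norm{\alpha-\alpha'}_1$ be the $\ell_1$-diameter of $K$, attained at $\alpha,\alpha'\in K$. Apply \eqref{eq:twopoint} to the design whose only nonzero row is $\sqrt n\operatorname{sign}(\alpha-\alpha')$. This gives $n\Delta^2\le8M$, and therefore
\[
k\le\Delta\,\EE\norm{\X^\top\xi}_\infty\lesssim\Delta\sqrt{n\log d}\lesssim\sqrt{M\log d}.
\]
This proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{thm:type}}\label{app:type}

Write $T=T_n(\cX)$ and $M=n\fM(K)$.

\paragraph{Part (a).}
Fix an $\cX$-bounded design $\X$ and $\as\in K$. Let $L=\X(K-\as)$ and $k=\df(L)\le n$, and suppose that $k\ge48T$. Put $a=1/(12T)$ and $m=\lfloor ak\rfloor$. Then $4\le m\le k$, $m-1\ge ak/2$ and $\beta\le3k^2$.

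Let $g_1,\dots,g_m$ be the rows of $G$. Set $S_{jj}=1$ if $\norm{\X^\top g_j}_\cX\le12T\sqrt n$, and $S_{jj}=0$ otherwise. By Markov's inequality, Lemma~\ref{lem:sketch} applies with $\delta=1/12$. Since $\sqrt{\delta\beta}\le k/2$, it gives, for any admissible weights,
\begin{equation}\label{eq:rowbound}
a^2\sup_G\mu(G)\ge\frac{(ak/2)\,(a^2k^2/4)}{4a^2k^2}=\frac k{384\,T}.
\end{equation}
The vectors
\begin{equation}\label{eq:rows}
x_j'=a\,S_{jj}\,\X^\top g_j/\sqrt n,\qquad j\le m,
\end{equation}
belong to $\cX$. Form a design by repeating each of them $r=\lfloor n/m\rfloor$ times and padding with zero rows. For $\alpha\in K$, put $\theta=m^{-1/2}SG\X(\alpha-\as)$, so that $\inner{x_j'}{\alpha-\as}=a\sqrt{m/n}\,\theta_j$.

By sufficiency, regression on this design is the model of Lemma~\ref{lem:sketch} with $a_j^2=a^2rm/n\in[a^2/2,a^2]$. The loss $n\cR$ is at least $a^2/2$ times the squared error in $\theta$. Hence $M\ge k/(768T)$. Taking the supremum over $\X$ and $\as$, we conclude that
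\[
n\fD(K)\le(768\,TM)\vee(48\,T).
\]
If $M\ge1/8$, this gives $\fD(K)\le768\,T\fM(K)$, and (a) follows from \eqref{eq:chain} and Lemma~\ref{lem:md}.

If $M<1/8$, let $\Delta$ be the maximum of $\inner x{\alpha-\alpha'}$ over $x\in\cX$ and $\alpha,\alpha'\in K$. Apply \eqref{eq:twopoint} to the design with all rows equal to the maximizing $x$. This gives $\Delta^2\le8\fM(K)$. On the other hand, $\fL(K)\le\Delta^2$, and $\fE(K)\le4c_a^2\Delta^2$ because $\ha_{\rm MD}$ and $\as$ lie in $2c_aK$. This proves (a).

\paragraph{Part (b).}
Since $\fL$ and $\fE$ are at least $\fM$, we may assume that $T\ge10^5$. The construction attaches a long segment to a body with small diameter and large width. The same mechanism underlies known counterexamples for the LSE on a single design, such as the pyramids in \cite{PN}.

Let the rows of $\X$ attain the maximum in the definition of $T$. Put $\varrho=\sqrt T/20\ge15$, choose any $\as$ with $\norm{\X\as}_2=\varrho$, and define
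\[
K_0=n^{-1/2}\cX^\circ,\qquad K=\conv(K_0\cup\{\pm\as\}).
\]
Every $\cX$-bounded design $\X'$ satisfies $\X'K_0\subset B_2^n$. Projecting $y$ onto the span of $\X'\as$ therefore has squared bias at most $1$ and variance at most $1$, uniformly over $K$. Hence $M\le2$.

Now consider the design $\X$ with ground truth $\as$, and note that $\X K\subset\varrho B_2^n$. The variable $W=h_{\X K_0}(\xi)$ is a $1$-Lipschitz function of $\xi$ with mean $T$. Thus, with probability at least $0.9$,
\begin{equation}\label{eq:event}
W\ge T/3\qquad\text{and}\qquad|\inner\xi{\X\as}|\le3\varrho .
\end{equation}
Let $\ha$ be either estimator, and put $s=\varphi_K(\ha)\le3$. We show that $\norm{\X\ha}_2\le\varrho/2$ on the event \eqref{eq:event}. This is clear if $s\le1/2$, so assume that $s>1/2$.

We claim that there is a vector $e$ with $\norm e_2\le4\varrho$ and
\begin{equation}\label{eq:nearmax}
\inner{\xi+e}{\X\ha}\ge0.97\,s\,h_{\X K}(\xi+e).
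\end{equation}
For the LSE, this follows from the first-order optimality condition, with $e=\X(\as-\ha)$. For ESMD, integrating the flow gives
\[
\nabla\psi(\ha)=\frac{2\hat t}n\X^\top(\xi+e),\qquad e=\X(\as-\bar\alpha),
\]
where $\bar\alpha\in3K$ is the time average of the path. By \eqref{eq:gauge}, every $\alpha\in0.97sK$ satisfies $\psi(\alpha)\le s^2\le\psi(\ha)$. Convexity then gives $\inner{\nabla\psi(\ha)}{\alpha-\ha}\le0$, which proves \eqref{eq:nearmax}.

Write $\X\ha=s(\lambda\X\as+(1-|\lambda|)v)$ with $|\lambda|\le1$ and $v\in\X K_0$. From \eqref{eq:event} and \eqref{eq:nearmax},
\[
0.97\,(W-4\varrho)\le3\varrho+(1-|\lambda|)W+4\varrho^2 .
\]
Hence $|\lambda|\le0.03+(7\varrho+4\varrho^2)/W\le0.1$, and so $\norm{\X\ha}_2\le3(0.1\varrho+1)\le\varrho/2$. It follows that $n\,\EE\cR(\ha)\ge0.9\,\varrho^2/4\gtrsim T$. Together with $M\le2$, this proves (b). \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

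\paragraph{Part (a).}
For any column-normalized design, $\X K$ is an ellipsoid whose semi-axes satisfy $\sum_i\sigma_i^2=\frac dn\norm\X_F^2\le d^2$. Shrink the coordinates of $y$ along these axes by the factors $\sigma_i^2/(\sigma_i^2+d)$. The squared bias and the variance sum to at most
\[
\max_i\frac{\sigma_i^2d^2}{(\sigma_i^2+d)^2}+\sum_i\frac{\sigma_i^4}{(\sigma_i^2+d)^2}\le\frac d4+\sum_i\frac{\sigma_i^2}{4d}\le\frac d2 .
\]
If $\X^\top\X=n\I_d$ and $\as=0$, then
\[
n\,\EE\cR(\ha_{\rm LSE})=\EE[\chi_d^2\wedge d]=d-\tfrac12\EE|\chi^2_d-d|\ge d-\sqrt{d/2}.
\]

\paragraph{Part (b).}
Take $\cX=[-1,1]^d$, so that $\cX$-bounded designs are column-normalized. Form $s=n\wedge\lfloor\log_2d\rfloor$ groups of $\lfloor n/s\rfloor$ identical rows, and let the columns run through all $2^s$ sign patterns on the groups. This shows that $T_n(\cX)\gtrsim\sqrt s\gtrsim\sqrt{\log d}$.

If $T_n(\cX)\ge10^5$, use the body from the proof of Theorem~\ref{thm:type}(b). There $K_0=n^{-1/2}B_1^d$, and $\X'K_0\subset B_2^n$ holds for all column-normalized $\X'$. Hence the bound $n\fM(K)\le2$ remains valid for this larger class. Otherwise $d$ is bounded by a constant, and $K=K_0$ works by \eqref{eq:twopoint}. \qed

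\subsection{Proof of Corollary \ref{cor:out}}\label{app:out}

\paragraph{Upper bound.}
We use offset symmetrization as in \cite{LRS}. Put $b=2c_a$. Both estimators lie in $bK$, and the functions $h=\inner\cdot{\alpha-\as}$ with $\alpha\in bK$ are bounded by $2b$ on $\cX$. Let $P_n$ be the empirical measure of the rows and let $P_n'$ be an independent copy. We have
\[
P_n'-2P_n=\tfrac32(P_n'-P_n)-\tfrac12(P_n'+P_n).
\]
Hence, with independent random signs $\epsilon_i$,
\begin{align*}
\EE\sup_h\,(Ph^2-2P_nh^2)
&\le\frac2n\,\EE\sup_h\sum_{i=1}^n\Big(\tfrac32\epsilon_ih(x_i)^2-\tfrac12h(x_i)^2\Big)\\
&\le\frac2n\,\EE\sup_h\sum_{i=1}^n\Big(\lambda\,\xi_ih(x_i)-\tfrac12h(x_i)^2\Big),\qquad\lambda=6b\sqrt{\pi/2}.
\end{align*}
The second step uses the contraction inequality with an additive term \cite{MZ}: for $1$-Lipschitz $\phi$ and any functional $F$,
\[
\EE\sup_h\Big[F(h)+\sum_i\epsilon_i\phi(h(x_i))\Big]\le\EE\sup_h\Big[F(h)+\sum_i\epsilon_ih(x_i)\Big].
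\]
Jensen's inequality then replaces the signs by Gaussian variables.

Since $\lambda\ge b$, the vector $(h(x_i)/\lambda)_{i\le n}$ lies in $L=\X(K-\as/b)$. The bound above is therefore at most $\frac{2\lambda^2}n\EE\Phi_L(\xi)\le2\lambda^2\fD(K)$, where $\fD$ refers to $\cX$-bounded designs. Together with \eqref{eq:chain} and Lemma~\ref{lem:md}, this gives
\[
\fL^{\rm out}(K)\lesssim\fD(K)\qquad\text{and}\qquad\fE^{\rm out}(K)\lesssim\fD(K)+\eps .
\]

\paragraph{Lower bound.}
In the setting of the proof of Theorem~\ref{thm:type}(a), let $P$ be the law of the vector $x'_j$ from \eqref{eq:rows} for a uniformly random index $j\le m$. Revealing the indices only helps the estimator. If index $j$ is drawn $N_j$ times, sufficiency reduces the problem to the model of Lemma~\ref{lem:sketch} with $a_j^2=a^2N_jm/n$, and $\EE a_j^2=a^2$. The loss $n\cR_P$ equals $a^2$ times the squared error in $\theta$. By \eqref{eq:rowbound},
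\[
n\fD(K)\le\big(384\,T\,n\fM^{\rm out}(K)\big)\vee(48\,T).
\]
This proves the claim when $n\fM^{\rm out}(K)\ge1/8$. Otherwise, we repeat the last paragraph of the proof of Theorem~\ref{thm:type}(a), with $P$ a point mass. \qed

\subsection{Proof of Theorem \ref{thm:symmetric}}\label{app:symmetric}

By \eqref{eq:chain} and Lemma~\ref{lem:md}, it suffices to show that $n\fD(K)\lesssim\kappa(K)\lesssim n\fM(K)$.

\paragraph{Upper bound.}
By \eqref{eq:basic}, $n\fD(K)\le n\wedge d$. Fix a column-normalized $\X$ and $k\in\{1,\dots,d\}$. For $z\in\RR^n$, write $Z=\X^\top z/\sqrt n$, and let
\[
E=\Big\{z\in\RR^n:\ \sum_{j=1}^de^{Z_j^2/4}\le3d,\quad\norm Z_\infty\le\sqrt{2\log(ed/k)}\Big\}.
\]
The first constraint defines a centrally symmetric convex set. By Markov's inequality, its Gaussian measure is at least $1/2$. The second defines $d$ symmetric slabs, each of measure at least $1-k/(ed)$.

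As in \cite{Gluskin}, we use the Khatri--\v{S}id\'ak lemma \cite{Sidak}: a centrally symmetric convex set and a symmetric slab are positively correlated under the Gaussian measure. Applying it $d$ times gives
\[
\PP(\xi\in E)\ge\tfrac12\big(1-k/(ed)\big)^d\ge\tfrac12e^{-k}.
\]
The function $\operatorname{dist}(\cdot,E)$ is $1$-Lipschitz and vanishes on $E$. By Gaussian concentration, its mean is at most $\sqrt{2k+2\log2}$ and its variance is at most $1$. Thus $\EE\operatorname{dist}(\xi,E)^2\le5k$.

For $z\in E$, the $j$-th largest entry of $|Z|$ is at most
\[
2\sqrt{\log(3d/j)}\wedge\sqrt{2\log(ed/k)}\le3\gamma_k(j).
\]
By the symmetry of $K$, it follows that $h_K(\X^\top z)\le3\sqrt n\,h_K(\gamma_k)$. Now let $z=\Pi_E(\xi)$ and $x=\X(\ha_{\rm LSE}-\as)$. Then
\[
\inner\xi x=\inner{\xi-z}x+\inner zx\le\tfrac12\operatorname{dist}(\xi,E)^2+\tfrac12\norm x_2^2+6\sqrt n\,h_K(\gamma_k).
\]
Using $\norm x_2^2\le\inner\xi x$ and taking expectations gives $n\fD(K)\le5k+12\sqrt n\,h_K(\gamma_k)$.

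\paragraph{Lower bound.}
Since $\kappa(K)\ge2$, we have $\sqrt n\,h_K(\gamma_1)\ge1$. Let $k$ be the largest integer in $[1,n\wedge d]$ with $\sqrt n\,h_K(\gamma_k)\ge k$. By maximality, $\log d\le\kappa(K)\le4k$.

Choose $b\in\sqrt nK$ that maximizes $\inner b{\gamma_k}$. By symmetry, we may take $b$ nonnegative and nonincreasing. Averaging its first $k$ entries preserves these properties and the inner product. We then scale $b$ down so that $\inner b{\gamma_k}=k$. All entries of $\gamma_k$ are at least $1$, so $k\norm b_\infty\le\norm b_1\le k$. Hence $\norm b_2^2\le k$.

Let $g$ be standard Gaussian in $\RR^d$, and let $g^*$ be the nonincreasing rearrangement of $|g|$. For every $s\le d$, taking maxima over $s$ disjoint blocks of size $\lfloor d/s\rfloor$ shows that
\[
\EE\sum_{j\le s}g_j^*\gtrsim s\sqrt{\log(ed/s)}\gtrsim\sum_{j\le s}\gamma_k(j).
\]
Summation by parts gives $\EE\inner b{g^*}\ge ck$ for a universal $c\in(0,1]$. All signed permutations of $cb$ belong to $\sqrt nK$. Therefore
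\[
\df(\sqrt nK)\ge\EE\Phi_{\sqrt nK}(g)\ge c\,\EE\inner b{g^*}-\tfrac{c^2}2\norm b_2^2\ge c^2k/2 .
\]
By continuity, there is $t\in(0,1]$ with $\df(t\sqrt nK)=c^2k/2\le n$. We apply \eqref{eq:claim} to $\X=t\sqrt n\,\I_d$ and $\as=0$. Since $\log d\le4k$, it yields $n\fM(K)\gtrsim k\gtrsim\kappa(K)$. \qed

\subsection{Proof of Corollary \ref{cor:lp}}\label{app:lp}

Here $h_K=\tau\norm\cdot_q$. Put $s=q\wedge\log(ed/k)\ge1$. We first show that $\norm{\gamma_k}_q\asymp d^{1/q}\sqrt s$. This is clear for $q=\infty$, so let $q<\infty$. For the upper bound, we combine $\norm{\gamma_k}_\infty^2=\log(ed/k)$ with
\[
\norm{\gamma_k}_q^q\le d\int_0^1\log^{q/2}(e/t)\,dt\le e\,d\,\Gamma(q/2+1).
\]
For the lower bound, at least $\lfloor de^{1-s}\rfloor\ge de^{1-s}/2$ entries of $\gamma_k$ are at least $\sqrt s$, and $(e^{1-s}/2)^{1/q}\gtrsim1$ because $s\le q$.

With $A=\tau\sqrt n\,d^{1/q}$, it follows that
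\[
\kappa(K)\asymp n\wedge d\wedge\min_{1\le k\le d}\Big\{k+A\sqrt{q\wedge\log(ed/k)}\Big\}.
\]
Moreover, $\kappa(K)\ge n\wedge d\wedge A\ge\log d$, so Theorem~\ref{thm:symmetric} applies. If $A\ge d$, then $\kappa(K)=n\wedge d$, which agrees with the claimed formula.

If $A<d$, let $\Lambda=\log(ed/A)$. The choice $k=\lceil A\rceil$ shows that the minimum is $O(A\sqrt{q\wedge\Lambda})$. Conversely, every $k$ satisfies either $k\ge A\sqrt\Lambda$ or $\log(ed/k)\ge\Lambda-\frac12\log\Lambda\ge\Lambda/2$. The minimum is therefore of order $A\sqrt{q\wedge\Lambda}$. Since $\Lambda\asymp\log(e+d/A)$ and $d/A=d^{1/p}/(\tau\sqrt n)$, the claim follows. \qed

\end{document}
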